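\documentclass[10pt]{article}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ess}{\mathbf{S}}
\newcommand{\ess}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Cost of a Sketch Distribution in the Infinite-Dimensional Randomised SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

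\begin{document}
\maketitle

\begin{abstract}
Error bounds for the randomised SVD cover whole classes of sketch distributions, and so do not say how many samples a particular distribution needs. We determine this number, to leading order in the target rank $k$, for the sketch functionals of Lynch-Davies--Webb~\cite{LW}. If the squared marginals of the sketch are uniformly integrable, then $(1+o(1))k/\Phi(\eps)$ samples are necessary and sufficient to come within a factor $1+\eps$ of the optimal squared error on every Hilbert--Schmidt operator. The function $\Phi$ is given by a variational formula in two scalar random variables. Without the integrability assumption, we find the exact coefficient of $k/\eps$ as $\eps\to0$, and we characterise both the sketches that work at all and those that match the Gaussian. Adding a random element of the Hilbert space to the sketch leaves $\Phi$ unchanged, so only the part of the sketch outside the space matters. We evaluate the formula for independent, correlated, trigonometric and Khatri--Rao sketches.
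\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55; Secondary 60B20, 60G20, 68W20.

\medskip
\noindent\textbf{Keywords.} Randomised SVD, oversampling, sketch functionals, universality.

\section{Introduction}

This paper computes how many samples the randomised SVD needs when the distribution of its sketch vectors is prescribed. The answer is a single formula, exact to leading order in the target rank, and it allows distributions that are non-Gaussian, anisotropic and have dependent coordinates. To our knowledge, the exact worst-case cost has previously been published only for rotation-invariant sketches.

We begin by recalling the method, given as Algorithm~\ref{alg:rsvd}, and its benchmark. The target is a Hilbert--Schmidt operator $A$ on a real, separable, infinite-dimensional Hilbert space $\HH$, with values in any Hilbert space. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\Sigma_\perp\|_{HS}^2=\sum_{j>k}\sigma_j^2$ is the least squared error attainable with rank $k$.

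\begin{algorithm}
\caption{Randomised SVD with a prescribed sketch distribution}
\label{alg:rsvd}
\textbf{Input:} target operator $A$, sketch functional $\ess$, number of samples $\ell$\\
\textbf{Output:} approximation $\hat A$ of rank at most $\ell$
\begin{algorithmic}[1]
\State Draw independent copies $\Ess=(\ess_1,\dots,\ess_\ell)$ of $\ess$
\State $Q\gets\mathrm{orth}(A\Ess)$
\State $\hat A\gets QQ^TA$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Halko--Martinsson--Tropp~\cite{HMT}, Kressner--Persson--Uschmajew~\cite{KPU}]
For the isotropic Gaussian sketch and $\ell=k+p$ with $p\ge4$,
\[
\E\big[\|A-\hat A\|_{HS}^2\big]\le\Big(1+\frac{k}{p-1}\Big)\|\Sigma_\perp\|_{HS}^2 .
\]
\end{theorem}

Epperly--Webber~\cite{EW} proved that no full-rank sketch improves this factor uniformly over matrices of all sizes. A Gaussian sketch therefore costs about $k(1+1/\eps)$ samples for a factor $1+\eps$.

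Lynch-Davies--Webb~\cite{LW} made sense of Algorithm~\ref{alg:rsvd} for every distribution with bounded covariance, by allowing the sketch to lie outside $\HH$. Their examples show how varied this class is. Sketches with independent coordinates and very different sub-Gaussian norms perform similarly in their experiments. An isotropic ``low-entropy'' sketch, generated by one random angle, performs much worse. Another isotropic sketch lies inside $\HH$ almost surely. Neither the covariance nor the sub-Gaussian norm accounts for these differences, which prompts a question:
\begin{center}
\textit{Which feature of a sketch distribution determines the number of samples it needs?}
\end{center}

\begin{definition}
For $k\ge1$, $\eps>0$ and $0<\delta<1$, let $\ell_\ess(k,\eps,\delta)$ be the least $\ell$ such that
\[
\Prob\big(\|A-\hat A\|_{HS}^2>(1+\eps)\|\Sigma_\perp\|_{HS}^2\big)\le\delta
\]
for every Hilbert--Schmidt operator $A$. If there is no such $\ell$, set $\ell_\ess=\infty$.
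\end{definition}

We show that the deciding feature is the joint law of two quadratic forms in the sketch, each spread over ever more dimensions. Some values of the resulting formula are listed below. Here $\Theta$ is a uniform random angle and $\kappa_{\rm ess}$ is the ratio of the extremes of the essential spectrum.

\begin{center}
\begin{tabular}{l|c}
Sketch & $\lim_{k\to\infty}\ell_\ess(k,\eps,\delta)/k$\\ \hline
i.i.d.\ centred coordinates of unit variance & $1+1/\eps$\\
the same, multiplied by $C^{1/2}$ & $1+\kappa_{\rm ess}(C)/\eps$\\
$(\cos n\Theta)_{n\ge1}$ & $\infty$\\
$(\cos 2^n\Theta)_{n\ge1}$ & $1+1/\eps$\\
tensor product of two Gaussians, $\eps\le1$ & $\approx1.47\,(1+1/\eps)$\\
any random element of $\HH$ & $\infty$
\end{tabular}
\end{center}

Section~\ref{sec:pairs} defines the quantities in the formula. Section~\ref{sec:main} states the main theorem, compares it with earlier work and proves it. Section~\ref{sec:examples} derives the table, and Section~\ref{sec:conc} records what remains open. We use the quasimatrix notation of~\cite{LW}, abbreviate symmetric positive semi-definite to SPSD, and write $\|\cdot\|_2$ for the operator norm.

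\section{The Part of a Sketch Outside the Hilbert Space}\label{sec:pairs}

An informal calculation motivates the definitions. Let $A$ have $k$ very large singular values followed by a long flat tail of unit mass. Each sample then acts as a noisy measurement of the dominant subspace. Its signal power $w$ is the mean square of its coordinates in that subspace, and its noise power $v$ is the mean square of its coordinates in the tail. When the excess error is $\eps$, the leverage of this measurement is about $\eps w/(v+\eps w)$. Leverages sum to $k$, which suggests $k/\ell=\E[\eps w/(v+\eps w)]$. We will prove that the least favourable pair $(w,v)$ gives the true worst case over all operators.

\subsection{Sketch Functionals and Their Quadratic Forms}

\begin{definition}[Sketch Functional~\cite{LW}]
A sketch functional is a bounded linear map $\ess:\HH\to L^2(\Prob)$. Its covariance operator $C$ is defined by $\E[\ess(x)\ess(y)]=x^TCy$. We call $\ess$ uniformly square-integrable if the family $\{\ess(x)^2:\|x\|\le1\}$ is uniformly integrable.
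\end{definition}

We do not need $\ess$ to be centred. Uniform square-integrability holds whenever $\sup_{\|x\|\le1}\E|\ess(x)|^p<\infty$ for some $p>2$, and in particular for all sub-Gaussian sketches.

\emph{Throughout, we assume that $\|C\|_2\le1$ and that $C$ is injective.} The first condition is a normalisation. If the second fails, then $A\ess=0$ for some rank-one $A$, and $\ell_\ess=\infty$ trivially.

Let $T$ be Hilbert--Schmidt and let $\{p_i\}$ be an orthonormal basis. The series $T\ess=\sum_i\ess(p_i)Tp_i$ converges in mean square, its sum does not depend on the basis, and $\E\|T\ess\|^2\le\|T\|_{HS}^2$; see~\cite[\S2]{LW}. For a trace-class SPSD operator $M$, write
\[
\ess[M]=\|M^{1/2}\ess\|^2 .
\]
This is the quadratic form $\ess^TM\ess$. It is additive in $M$, and $\ess[T^TT]=\|T\ess\|^2$ almost surely.

Let $\DD$ be the set of SPSD operators of trace one, and put
\[
\alpha=\inf_{\|x\|=1}\E|\ess(x)| .
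\]
If $M\in\DD$ has eigendecomposition $\sum_i\mu_ix_ix_i^T$, then $\ess[M]^{1/2}\ge\sum_i\mu_i|\ess(x_i)|$ by concavity. Hence
\begin{equation}\label{eq:moments}
\E\,\ess[M]\le1\quad\text{and}\quad\E\,\ess[M]^{1/2}\ge\alpha\qquad(M\in\DD).
\end{equation}

We will also use the Efron--Stein inequality in the following form~\cite{BLM}. If $Y$ is a function of independent random variables and $Y_{(i)}$ is any function of all but the $i$th, then $\Var Y\le\sum_i\E(Y-Y_{(i)})^2$.

\subsection{Limit Pairs}

\begin{definition}[Limit Pair]
A sequence $(M_n)$ in $\DD$ is flat if $\|M_n\|_2\to0$. A pair $(w,v)$ of non-negative random variables is a limit pair of $\ess$ if $(\ess[M_n],\ess[N_n])\to(w,v)$ in distribution for some flat sequences $(M_n)$ and $(N_n)$. Taking infima over all limit pairs, define
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\inf\,\E\Big[\frac{\eps w}{v+\eps w}\Big],\qquad\theta=\inf\,\E\Big[\frac wv\Big].
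\end{equation}
A quotient with numerator zero is zero, and $w/0=\infty$ for $w>0$.
\end{definition}

By~\eqref{eq:moments} and tightness, any two flat sequences give a limit pair along a subsequence.

\begin{proposition}\label{prop:basic}
The following hold for every sketch functional $\ess$.
\begin{enumerate}
\item $\Phi$ is continuous on $(0,\infty)$, and $\dfrac{\theta\eps}{1+\eps}\le\Phi(\eps)\le\dfrac{\theta\eps}{1+\theta\eps}$.
\item $\alpha^2\le\theta\le1$. If $\alpha=0$, then $(0,0)$ is a limit pair and $\theta=0$.
\item $\theta=1$ if and only if there is an almost surely positive random variable $r$ such that $\ess[M_n]\to r$ in probability for every flat sequence $(M_n)$.
\item Let $\ess'$ be a sketch functional of the form $\ess'(x)=\ess(x)+\langle h,x\rangle$, where $h$ is a random element of $\HH$ that may depend on $\ess$. Then $\ess$ and $\ess'$ have the same limit pairs.
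\end{enumerate}
\end{proposition}

\begin{proof}
\underline{Proof of Claim 1.}
The function $\Phi$ is an infimum of concave functions, so it is concave and therefore continuous. The upper bound is Jensen's inequality for $z\mapsto\eps z/(1+\eps z)$ with $z=w/v$. For the lower bound, put $u=(v+\eps w)/(1+\eps)$. Convex combinations of flat sequences are flat, so $(w,u)$ is a limit pair. Thus $\E[\eps w/(v+\eps w)]=\frac{\eps}{1+\eps}\E[w/u]\ge\frac{\theta\eps}{1+\eps}$.

\underline{Proof of Claim 2.}
Taking $M_n=N_n$ gives $\theta\le1$. The bounds~\eqref{eq:moments} pass to the limit, by Fatou's lemma and by boundedness of $\ess[M_n]^{1/2}$ in $L^2$. If $\E[w/v]$ is finite, then Cauchy--Schwarz gives $\alpha^2\le(\E\sqrt w)^2\le\E[w/v]\,\E v\le\E[w/v]$.

If $\alpha=0$, choose unit vectors $x_j$ with $\E|\ess(x_j)|\le2^{-j}$ that converge weakly to some $x$. Then $\ess(x_j)$ tends to $\ess(x)$ weakly in $L^2$ and to $0$ in $L^1$. So $\ess(x)=0$, and $x=0$ because $C$ is injective. After passing to a subsequence, $|\langle x_i,x_j\rangle|\le2^{-j}$ for $i<j$. The operators $M_n=n^{-1}\sum_{j\le n}x_jx_j^T$ then satisfy $\|M_n\|_{HS}^2=O(1/n)$ and form a flat sequence. Since $\sum_j\ess(x_j)^2<\infty$ almost surely, $\ess[M_n]\to0$.

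\underline{Proof of Claim 3.}
If $r$ exists, then every limit pair has the law of $(r,r)$, so $\theta=1$. Conversely, let $\theta=1$, so that $\Phi(2)=2/3$. If $(w,v)$ is a limit pair then so is $(v,w)$. The left side of the identity
\[
\frac{2w}{v+2w}+\frac{2v}{w+2v}=\frac43-\frac{2(w-v)^2}{3(v+2w)(w+2v)}\qquad(w+v>0)
\]
therefore has mean at least $4/3$. It vanishes when $w=v=0$, so $w=v>0$ almost surely. By tightness, $\ess[M_n]-\ess[N_n]\to0$ in probability for any two flat sequences. Applying this to pairs of subsequences shows that $\ess[M_n]$ is Cauchy in probability. Its limit is positive and does not depend on the sequence.

\underline{Proof of Claim 4.}
We have $|\ess'[M_n]^{1/2}-\ess[M_n]^{1/2}|\le\|M_n\|_2^{1/2}\|h\|\to0$ almost surely.
\end{proof}

The next lemma transfers information about limit pairs to individual operators.

\begin{lemma}\label{lem:transfer}
Let $f_1\le f_2\le\cdots$ be bounded, continuous, non-negative functions on $[0,\infty)^2$ with pointwise limit $f$. Let $c<\inf\E f(w,v)$, the infimum being over limit pairs. Then there is an integer $J$ such that $\E f_J(\ess[M],\ess[N])>c$ for all $M,N\in\DD$ of norm at most $1/J$.
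\end{lemma}

\begin{proof}
Otherwise the counterexamples $(M_J)$ and $(N_J)$ are flat, and give a limit pair along a subsequence. This pair has $\E f_j(w,v)\le c$ for every $j$. Monotone convergence gives $\E f(w,v)\le c$, a contradiction.
\end{proof}

\section{The Number of Samples}\label{sec:main}

\subsection{Main Results}

We can now state the main theorem. Its proof rests on estimates established in the three subsections that follow.

\begin{theorem}\label{thm:main}
Let $\ess$ be a sketch functional, let $\eps>0$ and let $0<\delta<1$.
\begin{enumerate}
\item If $\alpha=0$, then $\ell_\ess(k,\eps,\delta)=\infty$ for every $k$.
\item If $\alpha>0$, then $\ell_\ess(k,\eps,\delta)$ is finite for every $k$, and
\begin{equation}\label{eq:bracket}
1+\frac1{\theta\eps}\le\frac1{\Phi(\eps)}\le\liminf_{k\to\infty}\frac{\ell_\ess(k,\eps,\delta)}k\le\limsup_{k\to\infty}\frac{\ell_\ess(k,\eps,\delta)}k\le\frac1\theta+\frac1{\theta\eps}.
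\end{equation}
\item If $\ess$ is uniformly square-integrable, then
\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\frac{\ell_\ess(k,\eps,\delta)}k=\frac1{\Phi(\eps)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step 1: Lower bounds.}
If $\alpha=0$, apply Proposition~\ref{prop:hard} to the limit pair $(0,0)$ with $\eps'=2\eps$ and $\lambda<k/\eps'$. Then $\tr W_\eta=k/\lambda>\eps'$, so the worst-case failure probability is $1$ for every $\ell$. This proves Claim 1, and also Claim 3 in this case, since $\Phi=0$.

Assume from now on that $\alpha>0$. The first inequality in~\eqref{eq:bracket} is in Proposition~\ref{prop:basic}. Let $0<\rho<1/\Phi(\eps)$. By continuity of $\Phi$, there are $\eps''>\eps'>\eps$ and a limit pair with $\rho\,\E[\eps''w/(v+\eps''w)]<1$. Proposition~\ref{prop:hard} and Lemma~\ref{lem:trace} show that the worst-case failure probability with $\lfloor\rho k\rfloor$ samples tends to $1$. The error is non-increasing in $\ell$, so the second inequality follows.

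\underline{Step 2: Upper bounds.}
Put $a=\eps/(1+\eps)$. Call $B=A^TA$ admissible if $\|\Sigma_\perp\|_{HS}^2\le1-a$. By scaling, it suffices to bound $\Prob(\|A-\hat A\|_{HS}^2>1)$ uniformly over admissible $B$. This includes the case $\Sigma_\perp=0$, because all multiples of $B$ are then admissible.

Section~\ref{sec:barrier} attaches to $B$ a random sequence $k/a\ge t_0\ge t_1\ge\cdots\ge0$, such that $t_\ell=0$ exactly when the squared error with $\ell$ samples is at most $1$. Proposition~\ref{prop:drift} gives
\begin{equation}\label{eq:finish}
\Prob(t_m\le T,\ t_{m+n}>0)\le e^{T-\alpha^2n/4}\qquad(m,n,T\ge0).
\end{equation}
Taking $m=0$ and $T=k/a$ shows that $\ell_\ess$ is finite. Now suppose that $\rho$ satisfies
\begin{equation}\label{eq:almost}
\lim_{k\to\infty}\ \sup_{B\text{ admissible}}\Prob\big(t_{\lceil\rho k\rceil}>\zeta k\big)=0\qquad\text{for every }\zeta>0 .
\end{equation}
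By~\eqref{eq:finish}, a further $\lceil8\zeta k/\alpha^2\rceil$ samples bring the failure probability down to $o(1)+e^{-\zeta k}$. Since $\zeta$ is arbitrary, $\limsup\ell_\ess/k\le\rho$. Proposition~\ref{prop:drift} proves~\eqref{eq:almost} for all $\rho>1/(\theta a)$, which completes Claim 2. For uniformly square-integrable sketches, Proposition~\ref{prop:resolvent} proves it for all $\rho>1/\Phi(\eps)$, which completes Claim 3.
\end{proof}

The two ends of~\eqref{eq:bracket} differ by $1/\theta-1$, independently of $\eps$. Thus $1/\theta$ is the exact coefficient of $k/\eps$ for every sketch functional, as $k\to\infty$ and then $\eps\to0$. The ends coincide when $\theta=1$, which identifies the sketches that match the Gaussian.

\begin{corollary}\label{cor:universal}
For any sketch functional, the following are equivalent.
\begin{enumerate}
\item $\ell_\ess(k,\eps,\delta)/k\to1+1/\eps$ for one choice of $\eps$ and $\delta$.
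\item The same limit holds for all $\eps$ and $\delta$.
\item Along all flat sequences, $\ess[M_n]$ converges in probability to the same almost surely positive random variable.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:basic}, each statement is equivalent to $\theta=1$.
\end{proof}

\begin{corollary}
The quantities $\Phi$ and $\theta$ are unchanged when a random element of $\HH$ is added to the sketch. A sketch that lies in $\HH$ almost surely has $\ell_\ess=\infty$, even if it is isotropic.
\end{corollary}

\begin{proof}
The first statement is Claim 4 of Proposition~\ref{prop:basic}. For the second, $\ess[M_n]\le\|M_n\|_2\|\ess\|^2\to0$, so $\theta=0$ and hence $\alpha=0$.
\end{proof}

\begin{remark}
Second moments are no real restriction. By Maurey's factorisation theorem~\cite{Maurey}, every linear map from $\HH$ to random variables that is continuous in probability has the form $x\mapsto\xi\,\ess(x)$, with $\xi$ a positive random scalar and $\ess$ a sketch functional. The scalar does not affect $\hat A$. Theorem~\ref{thm:main} also holds for the Nystr\"om approximation of a trace-class SPSD operator $B$ in the nuclear norm, because that error equals the squared error of Algorithm~\ref{alg:rsvd} on $B^{1/2}$~\cite[\S3.3]{LW}.
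\end{remark}

The closest earlier result in this setting is the bound of~\cite{LW}, which builds on Saibaba--Mi\k{e}dlar~\cite{SM}. For an isotropic sketch of sub-Gaussian norm $K$ and $\ell/k\to\rho>K^2$, its limiting factor in the squared error is
\[
1+\frac{\rho\,(1+K^2/2)}{(\sqrt\rho-K)^2}.
\]
Formula~\eqref{eq:exact} replaces this by the true value for each such sketch. For Rademacher coordinates and $\rho=2$, the bound is about $18.5$ and the true worst-case factor is $2$. Under weaker hypotheses, Cama\~no et al.~\cite{CEMT} obtain constant-factor guarantees from a subspace injection property. Townsend--Wang~\cite{TW} show that this property alone does not give a factor $1+\eps$.

Among sharp results, the lower bound of~\cite{EW} is the same for all sketches, whereas ours depends on the sketch. That paper also reports empirical universality and calls for a theory of it. Corollary~\ref{cor:universal} supplies one for independent columns, in the worst-case sense. Precise errors for individual matrices are known for Gaussian sketches~\cite{AGH}, and for sketches satisfying the Hanson--Wright inequality when $\ell$ is below the stable rank~\cite{DLLM}. Yang~\cite{Yang} studies agreement with the Gaussian when the singular vectors are random. Finally, the condition in Corollary~\ref{cor:universal} is, up to the random scale, of the type introduced by Bai--Zhou~\cite{BZ} and Yaskov~\cite{Yaskov16} for the Marchenko--Pastur law.

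\subsection{Hard Target Operators}

We realise a given limit pair by an operator with $k$ large singular values and a flat tail, a shape also used in~\cite{WC,EW}. The dominant subspace is drawn at random, so that the sketch restricted to it is nearly a Gaussian scale mixture, as in Diaconis--Freedman~\cite{DF}.

Fix a limit pair $(w,v)$, integers $k,\ell\ge1$ and $\lambda>0$. Let $(w_i,v_i)$ be independent copies of the pair, and let $\gamma_i\sim\mathcal N(0,I_k)$ be independent of these and of each other. For $\eta>0$ put
\[
W_\eta=\Big(\lambda I_k+\sum_{i=1}^\ell\frac{w_i}{v_i+\eta}\,\gamma_i\gamma_i^T\Big)^{-1}.
\]

\begin{proposition}\label{prop:hard}
If $\eps'>\eps$, then Algorithm~\ref{alg:rsvd} with $\ell$ samples satisfies
\[
\sup_A\,\Prob\big(\|A-\hat A\|_{HS}^2>(1+\eps)\|\Sigma_\perp\|_{HS}^2\big)\ge\inf_{\eta>0}\Prob(\tr W_\eta>\eps').
\]
\end{proposition}

\begin{proof}
\underline{Step 1: Construction.}
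Let $(M_n)$ and $(N_n)$ be flat sequences that give $(w,v)$. Fix an injective trace-class SPSD operator $Z$ with $(1+\eps)(1+\tr Z)\le1+\eps'$. Let $X$ have $k$ independent columns with law $\mathcal N(0,M_n)$, independent of $\Ess$. Define $A:\HH\to\mathbb R^k\oplus\HH\oplus\HH$ by
\[
Ax=\big(\lambda^{-1/2}X^Tx,\ N_n^{1/2}x,\ Z^{1/2}x\big).
\]
The first component has rank at most $k$, so $\|\Sigma_\perp\|_{HS}^2\le1+\tr Z$. The algorithm therefore fails whenever its squared error exceeds $1+\eps'$.

We let $n\to\infty$ with everything else fixed, and write $o(1)$ for terms that tend to zero in probability. The entries of $X^TX-I_k$ have mean square at most $2\|M_n\|_2$, and $\E\|(N_n+Z)^{1/2}X\|_{HS}^2\le k(1+\tr Z)\|M_n\|_2$. Hence the orthonormal columns $q_1,\dots,q_k$ of $X(X^TX)^{-1/2}$ satisfy
\begin{equation}\label{eq:Aq}
Aq_j=(\lambda^{-1/2}e_j,0,0)+o(1),
\end{equation}
where $e_j$ is the $j$th coordinate vector of $\mathbb R^k$.

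Let $G_M$, $G_N$ and $G_Z$ be the $\ell\times\ell$ Gram matrices of $M_n^{1/2}\Ess$, $N_n^{1/2}\Ess$ and $Z^{1/2}\Ess$. Let $D_M$ and $D_N$ be the diagonal parts of the first two. An off-diagonal entry of $G_M$ has mean square $\tr((CM_n)^2)\le\|M_n\|_2$, and similarly for $G_N$. Given $\Ess$, the rows of $X^T\Ess$ are independent with law $\mathcal N(0,G_M)$. Enlarging the probability space if necessary, we may write $X^T\Ess=\Gamma G_M^{1/2}$ with $\Gamma$ a standard Gaussian matrix independent of $\Ess$. The matrix square root is uniformly continuous, so
\begin{equation}\label{eq:diag}
X^T\Ess=\Gamma D_M^{1/2}+o(1),\qquad G_N=D_N+o(1).
\end{equation}

\underline{Step 2: Splitting the error.}
Extend $q_1,\dots,q_k$ to an orthonormal basis. The squared error is the sum of the squared distances from the vectors $Aq_j$ to the range of $A\Ess$. For $j>k$, keep only the second component of $A$. These terms contribute at least $1-(k+\ell)\|N_n\|_2$ in total. For $j\le k$, use~\eqref{eq:Aq}. This gives $\|A-\hat A\|_{HS}^2\ge1+\sum_{j\le k}d_j-o(1)$, where
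\[
d_j=\min_{c\in\mathbb R^\ell}\Big\{\lambda^{-1}\|e_j-X^T\Ess c\|^2+c^T(G_N+G_Z)c\Big\}\le\lambda^{-1}.
\]

\underline{Step 3: Passing to the limit.}
Almost surely, $G_Zc=0$ implies $A\Ess c=0$. Indeed, it forces $\sum_ic_i\ess_i(p_m)=0$ for every vector $p_m$ in an eigenbasis of $Z$, and a subsequence of the partial sums of $\sum_m\ess_i(p_m)Ap_m$ converges almost surely to $A\ess_i$. The minimiser $c$ may therefore be taken orthogonal to $\ker G_Z$.

The event $\mathcal E_\eta=\{\|G_Z^\dagger\|_2\le1/\eta\}$ does not depend on $n$, and on it $\eta\|c\|^2\le c^TG_Zc\le\lambda^{-1}$. So $c$ is bounded there, and~\eqref{eq:diag} gives
\begin{align*}
d_j&\ge\min_c\Big\{\lambda^{-1}\|e_j-\Gamma D_M^{1/2}c\|^2+c^T(D_N+\eta I)c\Big\}-o(1)\\
&=e_j^T\big(\lambda I+\Gamma D_M(D_N+\eta I)^{-1}\Gamma^T\big)^{-1}e_j-o(1).
\end{align*}
The matrix in the last line converges in distribution to $W_\eta$. Consequently,
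\[
\liminf_{n\to\infty}\Prob\big(\|A-\hat A\|_{HS}^2>1+\eps'\big)\ge\Prob(\tr W_\eta>\eps')-\Prob(\mathcal E_\eta^c).
\]
The probability on the left is an average over $X$, so it is at most the worst-case failure probability over deterministic $A$. Finally, $\Prob(\mathcal E_\eta^c)\to0$ as $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\eps''>\eps'$ and $\rho>0$ satisfy $\rho\,\E[\eps''w/(v+\eps''w)]<1$. With $\ell=\lfloor\rho k\rfloor$ and $\lambda=k^{3/4}$, we have $\inf_{\eta>0}\Prob(\tr W_\eta>\eps')\to1$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Write $W=W_\eta$ and $z_i=w_i/(v_i+\eta)$. Let $W_{(i)}$ be $W$ with the $i$th summand omitted, and put $m=\E\tr W_{(i)}$. The Sherman--Morrison formula gives
\[
k=\tr(WW^{-1})=\lambda\tr W+\sum_{i=1}^\ell\frac{z_i\gamma_i^TW_{(i)}\gamma_i}{1+z_i\gamma_i^TW_{(i)}\gamma_i}.
\]
Take expectations, and apply Jensen's inequality conditionally on $z_i$. Since $z_i\le w_i/v_i$, we obtain $k\le\lambda m+\rho k\,\E[mw/(v+mw)]$. Hence $m>\eps''$ for all large $k$, uniformly in $\eta$. Moreover $0\le\tr W_{(i)}-\tr W\le1/\lambda$. So $\E\tr W\ge\eps''-1/\lambda$, and $\Var\tr W\le\ell/\lambda^2\to0$ by the Efron--Stein inequality. Chebyshev's inequality finishes the proof.
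\end{proof}

\subsection{A Barrier for the Residual}\label{sec:barrier}

The usual structural bound treats the dominant subspace and the tail separately. We instead follow the whole residual with the barrier method of Batson--Spielman--Srivastava~\cite{BSS}, in the random form of Srivastava--Vershynin~\cite{SV}. Counterparts of Lemma~\ref{lem:step} for the smallest singular value appear in~\cite{SV,Yaskov14,WL}.

Let $B=A^TA$ be admissible, and put $B_t=B(I+tB)^{-1}$ for $t\ge0$. Let $\Pi_j(t)$ be the orthogonal projector onto the orthogonal complement of the vectors
\[
B_t^{1/2}\ess_i=(I+tB)^{-1/2}B^{1/2}\ess_i\qquad(i\le j),
\]
and define $R_j(t)=B_t^{1/2}\Pi_j(t)B_t^{1/2}$. By the polar decomposition of $A$, the squared error with $j$ samples is $\tr R_j(0)$. We claim that
\begin{equation}\label{eq:commute}
R_j(t)=R_j(0)\big(I+tR_j(0)\big)^{-1}.
\end{equation}
To see this, maximise $2x^TB^{1/2}z-z^T(I+tB)z$ over $z$ in the range of $\Pi_j(0)$. The substitution $z=(I+tB)^{-1/2}z'$ shows that the maximum is $x^TR_j(t)x$. With $T=B^{1/2}\Pi_j(0)$, it also equals $x^TT(I+tT^TT)^{-1}T^Tx$. Since $TT^T=R_j(0)$, the claim follows.

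Now define
\[
t_j=\min\{t\ge0:\tr R_j(t)\le1\}.
\]
The trace of $R_j(t)$ is continuous in $t$ and non-increasing in both $t$ and $j$. Also $\tr B_t\le k/t+1-a$. Hence $k/a\ge t_0\ge t_1\ge\cdots$, as stated earlier.

\begin{lemma}\label{lem:step}
Suppose that $t_j>0$. Put $U=R_j(t_j)$ and $M=U^2/\tr(U^2)$, both of which lie in $\DD$. With $w=\ess_{j+1}[M]$ and $u=\ess_{j+1}[U]$,
\[
t_{j+1}\le\Big(t_j-\frac{w}{u+\|U\|_2\,w}\Big)_+ .
\]
\end{lemma}

\begin{proof}
We may assume that $w>0$, and hence $u>0$. One Gram--Schmidt step gives
\[
U':=R_{j+1}(t_j)=U-\frac{(U\ess_{j+1})(U\ess_{j+1})^T}{u},\qquad\tr U'=1-\frac wu\tr(U^2).
\]
Let $h$ be the smaller of $t_j$ and $w/(u+\|U\|_2w)$. Then $h\|U\|_2<1$ and $h/(1-h\|U\|_2)\le w/u$. By~\eqref{eq:commute}, $R_{j+1}(t_j-h)=U'(I-hU')^{-1}$. Since $0\preceq U'\preceq U$,
\[
\tr R_{j+1}(t_j-h)\le\tr U'+\frac{h\tr(U^2)}{1-h\|U\|_2}\le1.\qedhere
\]
\end{proof}

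\begin{proposition}\label{prop:drift}
Let $\alpha>0$. Then~\eqref{eq:finish} holds, and~\eqref{eq:almost} holds for every $\rho>1/(\theta a)$.
\end{proposition}

\begin{proof}
\underline{Step 1: A drift estimate.}
Let $b\ge0$. Suppose that whenever $t_j>b$ we have $t_{j+1}\le(t_j-Y)_+$, where $Y\in[0,J]$ has mean at least $c$ given $\ess_1,\dots,\ess_j$. For $\mu>0$, convexity gives $e^{-\mu Y/J}\le1-(1-e^{-\mu})Y/J$. So for $j\ge m$, each step multiplies $\E[e^{\mu t_j/J}\mathbf 1\{t_m\le T,\,t_j>b\}]$ by at most $e^{-(1-e^{-\mu})c/J}$. Therefore
\begin{equation}\label{eq:drift}
\Prob(t_m\le T,\ t_{m+n}>b)\le\exp\Big(\frac{\mu T-(1-e^{-\mu})cn}{J}\Big).
\end{equation}

\underline{Step 2: Proof of~\eqref{eq:finish}.}
Since $\|U\|_2\le1$, Lemma~\ref{lem:step} allows $Y=w/(u+w)$. Conditionally on the first $j$ samples, \eqref{eq:moments} and Cauchy--Schwarz give
\[
\alpha^2\le(\E\sqrt w)^2\le\E Y\;\E[u+w]\le2\,\E Y .
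\]
Apply~\eqref{eq:drift} with $b=0$, $J=\mu=1$ and $c=\alpha^2/2$.

\underline{Step 3: Proof of~\eqref{eq:almost}.}
Choose $c<\theta$ and $\mu>0$ with $(1-e^{-\mu})c\rho>\mu/a$. The functions $f_J(w,u)=w/(u+(1+w)/J)$ take values in $[0,J]$ and increase to $w/u$. Fix $J$ as in Lemma~\ref{lem:transfer}, and put $b=J\sqrt k/a$.

Since $U\preceq B$, the eigenvalues of $U$ after the $k$th sum to at most $1-a$. The first $k$ therefore sum to at least $a$, and $\tr(U^2)\ge a^2/k$. If $t_j>b$, it follows that
\[
\|U\|_2\le\frac1{t_j}\le\frac1J,\qquad\|M\|_2\le\frac{k}{a^2t_j^2}\le\frac1J .
\]
By Lemmas~\ref{lem:transfer} and~\ref{lem:step}, Step 1 applies with $Y=f_J(w,u)$. Take $m=0$, $T=k/a$ and $n=\lceil\rho k\rceil$ in~\eqref{eq:drift}. The right side tends to zero, and $b\le\zeta k$ for large $k$.
\end{proof}

\subsection{A Resolvent Estimate}

The barrier argument allows the worst limit pair to occur afresh at every step. To reach $\Phi$ we use all the samples at once. The leave-one-out identity below is standard; see~\cite{BZ,DLLM,Louart}. It is usually combined with concentration of quadratic forms in the sketch, which can fail here. We keep those forms random and average only the resolvent.

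\begin{proposition}\label{prop:resolvent}
If $\ess$ is uniformly square-integrable and $\alpha>0$, then~\eqref{eq:almost} holds for every $\rho>1/\Phi(\eps)$.
\end{proposition}

\begin{proof}
Choose $0<\eps'<\eps$ and $c$ with $1/\rho<c<\Phi(\eps')$. Take $J$ from Lemma~\ref{lem:transfer} for the functions
\[
f_J(w,v)=\frac{\eps'w}{1/J+v+\eps'w}.
\]
Fix $\zeta>0$, and put $\eta=(1-a)/J$, $n=\lceil\rho k\rceil$ and $t=\zeta k$. Then $\|B_t\|_2\le1/t$ and $\tr B_t\le1+1/\zeta$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform over admissible $B$. Define
\[
y_i=B_t^{1/2}\ess_i,\qquad G=\Big(I+\eta^{-1}\sum_{i=1}^ny_iy_i^T\Big)^{-1},\qquad\bar G=\E G .
\]
Since $\Pi_n(t)\preceq G$, it suffices to prove that $\Prob(\tr(B_tG)>1)\to0$.

\underline{Step 1: Concentration of $G$.}
Let $G_{(i)}$ be $G$ with $y_i$ omitted. The difference
\[
G_{(i)}-G=\frac{G_{(i)}y_iy_i^TG_{(i)}}{\eta+y_i^TG_{(i)}y_i}
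\]
has rank at most one and lies between $0$ and $I$. The Efron--Stein inequality gives
\begin{equation}\label{eq:vartrace}
\Var\tr(B_tG)\le n/t^2=o(1).
\end{equation}
For a unit vector $x$, we also have $x^T(G_{(i)}-G)x\le\min\{1,\ess_i(z)^2/(\eta t)\}$. Here $z=\sqrt t\,B_t^{1/2}G_{(i)}x$ is independent of $\ess_i$ and has norm at most $1$. Hence
\[
\Var(x^TGx)\le\beta^2:=\frac n{\eta t}\,\sup_{\|z\|\le1}\E\Big[\ess(z)^2\min\Big\{1,\frac{\ess(z)^2}{\eta t}\Big\}\Big].
\]
Uniform square-integrability gives $\beta=o(1)$, and this is its only use. By polarisation,
\begin{equation}\label{eq:bilinear}
\E|x^T(G-\bar G)x'|\le\beta\|x\|\|x'\|\qquad(x,x'\in\HH).
\end{equation}

\underline{Step 2: Splitting the mean residual.}
For a unit vector $x$, Cauchy--Schwarz and Jensen's inequality give
\[
x^T\bar Gx\ge\frac1{\E[x^TG^{-1}x]}\ge\frac1{1+n/(\eta t)} .
\]
Thus $\|\bar G^{-1}\|_2=O(1)$. Let the columns of $V_k$ be $k$ leading eigenvectors of $B$, and let $P$ be the orthogonal projector onto the range of $\bar G^{1/2}V_k$. Define
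\[
M=B_t^{1/2}\bar G^{1/2}P\bar G^{1/2}B_t^{1/2},\qquad N=B_t^{1/2}\bar G^{1/2}(I-P)\bar G^{1/2}B_t^{1/2}.
\]
Both are SPSD with norm at most $1/t$, and $\tr M+\tr N=\E\tr(B_tG)$. The operator $(I-P)\bar G^{1/2}B_t^{1/2}$ annihilates $V_k$, so
\begin{equation}\label{eq:trN}
\tr N\le\|\Sigma_\perp\|_{HS}^2\le1-a .
\end{equation}

\underline{Step 3: Counting $k$ dimensions.}
Put $F=\bar G^{1/2}P\bar G^{-1/2}$, which has rank $k$ and norm $O(1)$. Let $G_+$ be defined like $G$ with $n+1$ samples, and let $y=y_{n+1}$. We have $I-G_+=\eta^{-1}\sum_{i\le n+1}G_+y_iy_i^T$. The Sherman--Morrison formula and exchangeability give
\begin{align*}
(n+1)\,\E\Big[\frac{y^TFGy}{\eta+y^TGy}\Big]&=\E\tr\big(F(I-G_+)\big)\\
&\le\tr\big(F(I-\bar G)\big)+\|F\|_2=\tr\big(P(I-\bar G)\big)+\|F\|_2\le k+O(1).
\end{align*}
The first inequality holds because $G-G_+$ is SPSD with trace at most $1$.

Next, $y^TF\bar Gy=\ess_{n+1}[M]$ and $y^T\bar Gy=\ess_{n+1}[M]+\ess_{n+1}[N]$. In particular $0\le y^TF\bar Gy\le y^T\bar Gy$, so
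\[
\Big|\frac{y^TFGy}{\eta+y^TGy}-\frac{y^TF\bar Gy}{\eta+y^T\bar Gy}\Big|\le\frac{|y^TF(G-\bar G)y|+|y^T(G-\bar G)y|}{\eta}.
\]
Apply~\eqref{eq:bilinear} conditionally on $y$. The right side has mean at most $\beta(\|F\|_2+1)\tr(B_t)/\eta=o(1)$. We conclude that
\begin{equation}\label{eq:count}
\E\Big[\frac{\ess[M]}{\eta+\ess[N]+\ess[M]}\Big]\le\frac1\rho+o(1).
\end{equation}

\underline{Step 4: Comparison with $\Phi$.}
Suppose that $\tr M\ge\eps'(1-a)$. By~\eqref{eq:trN}, we can choose an SPSD operator $N_1$ of norm at most $1/k$ with $\tr(N+N_1)=1-a$. The operators $M'=M/\tr M$ and $N'=(N+N_1)/(1-a)$ lie in $\DD$ and have norm $O(1/k)$. The left side of~\eqref{eq:count} is at least $\E f_J(\ess[M'],\ess[N'])$, which exceeds $c$ for large $k$. This contradicts $c>1/\rho$.

For all large $k$ we therefore have $\tr M<\eps'(1-a)$, and so
\[
\E\tr(B_tG)\le(1+\eps')(1-a)=\frac{1+\eps'}{1+\eps}<1 .
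\]
The result follows from~\eqref{eq:vartrace} and Chebyshev's inequality.
\end{proof}

\section{Worked Examples}\label{sec:examples}

We now evaluate~\eqref{eq:Phi} for three families of sketches. In each case we use the inequality $\|M\|_{HS}^2\le\|M\|_2\tr M$.

\subsection{Independent and Correlated Coordinates}

Let $\omega(x)=\sum_i\xi_i\langle x,p_i\rangle$, where the $\xi_i$ are i.i.d.\ with mean $0$ and variance $1$. Let $\ess=C^{1/2}\omega$, as in~\cite{BT,LW}. Write $c_-$ and $c_+$ for the least and greatest points of the essential spectrum of $C$. Put $\kappa_{\rm ess}(C)=c_+/c_-$ if $c_->0$, and $\kappa_{\rm ess}(C)=\infty$ otherwise.

\begin{proposition}
For this sketch, $\ell_\ess(k,\eps,\delta)/k\to1+\kappa_{\rm ess}(C)/\eps$.
\end{proposition}

\begin{proof}
Split $\xi_i$ into a bounded centred part and a centred part of small variance. For unit $x$, this writes $\omega(x)$ as a variable with uniformly bounded fourth moment plus one that is uniformly small in $L^2$. So $\omega$ and $\ess$ are uniformly square-integrable.

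Next, $\omega[M]-\tr M\to0$ in probability when $\tr M\le1$ and $\|M\|_2\to0$. Indeed, the off-diagonal part has mean square at most $2\|M\|_{HS}^2$. The diagonal part $\sum_iM_{ii}(\xi_i^2-1)$ tends to zero in $L^1$, as one sees by truncating $\xi_i^2$. Hence $\ess[M_n]-\tr(CM_n)\to0$ in probability along flat sequences.

The spectral projector of $C$ outside any neighbourhood of $[c_-,c_+]$ has finite rank, so the limit points of $\tr(CM_n)$ lie in that interval. Both ends are attained by averaging over orthonormal sequences of approximate eigenvectors. The limit pairs are therefore constant, and the worst is $(c_-,c_+)$. Now apply~\eqref{eq:exact}.
\end{proof}

For $C=I$, the sub-Gaussian norm of the coordinates has no effect on the limit, and need not even be finite. This agrees with the experiments of~\cite{LW}, where sparsity matters mainly for small $\ell$.

\subsection{Sketches Generated by One Angle}

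Let $\Theta$ be uniform on $[0,2\pi]$, and let $\nu_1<\nu_2<\cdots$ be positive integers. Then $\ess(x)=\sqrt2\sum_nx_n\cos(\nu_n\Theta)$ is an isotropic sketch functional on $\ell^2$. The choice $\nu_n=n$ is the real counterpart of the low-entropy sketch of~\cite{LW}.

\begin{proposition}
If $\nu_n=n$, then $\ell_\ess=\infty$. If the sums $\nu_m+\nu_n$ with $m\le n$ are distinct, as for $\nu_n=2^n$, then $\ell_\ess(k,\eps,\delta)/k\to1+1/\eps$.
\end{proposition}

\begin{proof}
In the first case, take $x=n^{-1/2}(e_1+\dots+e_n)$. The $L^1$ bound for the Dirichlet kernel gives $\E|\ess(x)|=O(n^{-1/2}\log n)$, so $\alpha=0$. In the second case, for $M\in\DD$,
\[
\ess[M]=\sum_{m,n}M_{mn}\big(\cos((\nu_m-\nu_n)\Theta)+\cos((\nu_m+\nu_n)\Theta)\big).
\]
The constant term is $1$, and each positive frequency comes from at most four terms. By Parseval's identity, $\E(\ess[M]-1)^2\le4\|M\|_{HS}^2$. Corollary~\ref{cor:universal} applies.
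\end{proof}

Dependence on a single random angle is therefore not what makes the low-entropy sketch fail. In general, the condition $\alpha>0$ is the $\Lambda(2)$ property of Rudin~\cite{Rudin} for the cosine system with frequencies $\nu_n$.

\subsection{The Khatri--Rao Sketch}

Let $\HH=\ell^2\otimes\ell^2$ and $\ess(x)=\sum_{i,j}x_{ij}g_ih_j$, where the $g_i$ and $h_j$ are independent standard Gaussians. This sketch is isotropic and satisfies $\E\,\ess(x)^4\le9\|x\|^4$, so~\eqref{eq:exact} applies. Its embedding and injection properties are studied in~\cite{BM,CEMT}.

\begin{proposition}
With $z\sim\mathcal N(0,1)$ and $a=\eps/(1+\eps)$, the Khatri--Rao sketch has
\[
\Phi(\eps)=a\min_{a\le\tau\le1}\psi(\tau),\qquad\psi(\tau)=\E\Big[\frac{z^2}{1-\tau+\tau z^2}\Big].
\]
\end{proposition}

\begin{proof}
Write $f(w,v)=\eps w/(v+\eps w)$. Under the substitution $\tau=(b+\eps)/(1+\eps)$, the claim becomes
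\begin{equation}\label{eq:KR}
\Phi(\eps)=\min_{0\le b\le1}\E f(z^2,\,1-b+bz^2).
\end{equation}
For $M\in\DD$, let $T_M$ be the direct sum of its two partial traces. It is SPSD with trace $2$ and norm at most $1$. Put $\gamma=(g,h)$, and expand both $gg^T$ and $hh^T$ about the identity. This gives
\begin{equation}\label{eq:hoeffding}
\ess[M]=1+(\gamma^TT_M\gamma-2)+\Delta,\qquad\E\Delta^2\le4\|M\|_{HS}^2,
\end{equation}
where $\Delta$ is the pairing of $M$ with $(gg^T-I)\otimes(hh^T-I)$.

Let $(w,v)$ be a limit pair arising from $(M_n)$ and $(N_n)$. Let $\mu_{n,1}\ge\mu_{n,2}\ge\cdots$ be the eigenvalues of $T_{M_n}$. Along the corresponding eigenvectors, let $z_{n,i}$ be the coordinates of $\gamma$, and let $b_{n,i}\in[0,1]$ be the diagonal entries of $T_{N_n}$. Pass to a subsequence on which $\mu_{n,i}\to\mu_i$, $b_{n,i}\to b_i$, and
\[
(\ess[M_n],\ess[N_n],z_{n,1},z_{n,2},\dots)\to(w,v,z_1,z_2,\dots)
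\]
in distribution. Since $\mu_{n,i}\le2/i$ and $\ess[N_n]$ is bounded in $L^2$, \eqref{eq:hoeffding} gives
\[
w=1-\sum_i\mu_i+\sum_i\mu_iz_i^2,\qquad\E[v\mid z_i]=1-b_i+b_iz_i^2 .
\]
As $w\ge0$, we must have $\sum_i\mu_i\le1$. The function $f$ is concave in $w$ and convex in $v$, so two applications of Jensen's inequality yield
\[
\E f(w,v)\ge\Big(1-\sum_i\mu_i\Big)f(1,1)+\sum_i\mu_i\,\E f(z_i^2,\,1-b_i+b_iz_i^2).
\]
The value $f(1,1)$ is the case $b=1$ of~\eqref{eq:KR}, so this proves the lower bound.

For the upper bound, let $E_n=n^{-1}\sum_{i\le n}e_ie_i^T$. The sequences $M_n=e_1e_1^T\otimes E_n$ and $N_n=bM_n+(1-b)E_n\otimes E_n$ are flat and give the limit pair $(z^2,1-b+bz^2)$.
\end{proof}

The function $\psi$ is convex, and numerically its minimum is about $0.680$, attained near $\tau=0.62$. For $\eps\le1$, the Khatri--Rao sketch therefore needs about $47\%$ more samples than the Gaussian in the worst case.

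\section{Conclusions}\label{sec:conc}

For uniformly square-integrable sketch functionals, the worst-case cost of the randomised SVD is $(1+o(1))k/\Phi(\eps)$, and $\Phi$ depends only on the part of the sketch outside the Hilbert space. For all sketch functionals, we have found when the cost is finite, when it equals the Gaussian cost, and its leading term at high accuracy.

We have not proved~\eqref{eq:exact} without uniform square-integrability. In that generality, Theorem~\ref{thm:main} determines $\ell_\ess/k$ asymptotically only to within the additive constant $1/\theta-1$. The obstacle is that two samples may share a rare large component, in which case the resolvent need not concentrate.

The results concern the worst target operator, so they do not rule out gains from a covariance adapted to a known target, as in~\cite{BT}. They also assume independent columns and give no rate of convergence in $k$. Exact costs for the spectral norm, and for sketches with dependent columns, remain to be found.

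\end{document}
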